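# Linear Regression When the Arbitrary Noise Overhears the Input (Scalar Parameter, Finite Channel)

Claude

*Autonomous unpublished manuscript*

***Abstract*—Random inputs allow a regression parameter to be estimated at the rate $n^{-1/2}$ in arbitrary bounded noise, provided that the source of the noise knows nothing about the current input. We let it observe each input through a fixed memoryless channel with $L$ outputs. The parameter is scalar and lies in a known interval, and the inputs are bounded, independent and identically distributed. For a known channel, the minimax error is governed by an index $k$, the order of a Padé-type approximation of the exponential. If $k$ is finite, it is odd and the error has exact order $n^{-1/(2k)}$. Inputs with infinite support have $k\le 2L-1$, and this bound is attained. If $k$ is infinite, the error is at least of order $1/\log n$, and exactly of this order when all transition probabilities are positive. For an unknown channel, a polynomial rate remains possible if the input takes more than $L^2$ values, whereas $L^2$ values may not even give consistency.**

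***Index Terms*—Arbitrary noise, eavesdropping jammer, linear regression, minimax rate, Padé approximation, randomized input.**

## I. Introduction

We study the estimation of a number $\theta$ from known random inputs $\varphi_i$ and outputs

$$y_i=\theta\varphi_i+v_i,\qquad i=1,\dots,n,$$

where the bounded noise $v_i$ is chosen by an opponent.

Granichin [1] showed that such noise does not affect the usual rate $n^{-1/2}$. His algorithms require the current input to be independent of the current noise. A jammer, however, may intercept part of the probing signal. An arbitrarily weak interception can bias the linear algorithms (Section V), and a perfect one makes estimation impossible. What can be achieved between perfect secrecy and perfect interception?

The main contribution is an answer when the opponent sees the input through a fixed channel with finitely many outputs. For a known channel, the only possible polynomial minimax rates are

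$$n^{-1/2},\quad n^{-1/6},\quad n^{-1/10},\quad\dots,$$

and linear algebra determines which one applies. A bounded input with infinite support always gives one of these rates, and a channel with $L$ outputs cannot make it slower than $n^{-1/(4L-2)}$. In contrast, the Bernoulli input, which [1] recommends for filtering, gives at best $1/\log n$ under any informative channel.

Regression with random inputs and arbitrary noise was studied in [1]–[4]. That setting corresponds to $L=1$ here. Jammers with a noisy view of the transmission are called myopic in coding theory [5], [6], where the aim is to decode a message.

In statistical terms, the channel output is a hidden confounder. Rosenbaum's sensitivity model [7] bounds its influence on a binary input, and tests based on extreme observations can withstand a large influence [8]. Related identification results use higher cumulants in linear latent models [9], or mixture structure and auxiliary variables [10], [11]. The low-rank structure caused by a discrete hidden variable is used in [12]. Here the input may depend nonlinearly on the hidden variable, no proxy is observed, and the noise need not have a distribution. We know of no earlier determination of the minimax rates in this setting.

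Several ingredients are borrowed. Eliminating an unknown mixing law by orthogonal instruments is Bonhomme's functional differencing [13]. Rates $n^{-1/(2k)}$ are familiar from models with singular information [14], and the exponent $1/(4L-2)$ also occurs in the estimation of finite mixtures [15], [16]. Our logarithmic lower bounds use Laplace noise as in differential privacy [17].

Section II states the assumptions and defines the index. Sections III and IV treat known and unknown channels, respectively, and Section V gives examples. All proofs are in the Appendix.

## II. Problem Formulation and Main Assumptions

The model is

$$y_i=\theta\varphi_i+v_i,\qquad |\theta|\le1,\qquad i=1,\dots,n. \tag{1}$$

The opponent receives symbols $z_i\in\{1,\dots,L\}$. The estimator sees only the pairs $(\varphi_i,y_i)$. Two assumptions hold throughout.

A) The pairs $(\varphi_i,z_i)$ are independent and identically distributed. The input has a known law $P$ on $[-1,1]$, which is not a point mass. The *channel* is
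$$\pi_z(x)=\Pr\{z_i=z\mid\varphi_i=x\}.$$

B) The noise satisfies $|v_i|\le C$, where $C>0$ is known. Each $v_i$ is an arbitrary measurable function of $\theta$, all symbols $z_1,\dots,z_n$, the past inputs $\varphi_1,\dots,\varphi_{i-1}$, and a random element $\xi$ independent of all the pairs in A).

In particular, B) includes every deterministic sequence bounded by $C$. We call the noise *memoryless* if each $v_i$ is drawn independently from a law that depends only on $z_i$ and $\theta$. For a known channel, the minimax error is

$$r_n=\inf_{\hat\theta}\ \sup_{\theta,\{v_i\}}\ \big(\mathrm E\{(\hat\theta-\theta)^2\}\big)^{1/2}.$$

Functions of $x$ are identified when they agree $P$-almost everywhere. Put

$$\mathcal R=\operatorname{span}\{\pi_1,\dots,\pi_L\}\subset L^2(P).$$

This space contains the constants. It consists of the functions of the input that the opponent can estimate without bias.

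*Definition:* The pair $(P,\pi)$ *admits order* $m\ge1$ if there are $a_j,b_j\in\mathcal R$, with $a_0=1$, such that

$$e^{sx}\sum_{j<m}a_j(x)s^j=\sum_{j<m}b_j(x)s^j+O(s^m),\qquad s\to0. \tag{2}$$

The *index* $k\in\{1,2,\dots,\infty\}$ is the supremum of the admitted orders.

Relation (2) means that

$$b_j=\sum_{l=0}^{j}\frac{x^l}{l!}\,a_{j-l},\qquad j<m, \tag{3}$$

so admitting an order is the solvability of a finite linear system. Order $1$ is always admitted. Order $2$ is admitted exactly when the function $x$ belongs to $\mathcal R$.

The letters $c,c',c_1$ denote positive constants independent of $n$, $\theta$ and the noise strategy. Their values may change from line to line.

## III. Estimation for a Known Channel

Let $k<\infty$, and let $\Pi$ be the orthogonal projector onto $\mathcal R^\perp$. Fix $a_0=1$, let $a_1,\dots,a_k$ range over $\mathcal R$, and define $b_j$ by (3). The vectors $(\Pi b_1,\dots,\Pi b_k)$ form a finite-dimensional affine space. It does not contain zero, because order $k+1$ is not admitted.

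Divide its point nearest to zero by the squared norm of that point. This gives bounded functions $g_1,\dots,g_k\in\mathcal R^\perp$ such that

$$\sum_{j=1}^k\int g_jb_j\,dP=1\qquad\text{for all }a_1,\dots,a_k\in\mathcal R. \tag{4}$$

We use these functions as instruments for the powers of the residual:

$$\hat S_j(t)=\frac1{n\,j!}\sum_{i=1}^n g_j(\varphi_i)(y_i-t\varphi_i)^j,\qquad
\hat\theta_n=\operatorname*{arg\,min}_{|t|\le1}\ \max_{1\le j\le k}|\hat S_j(t)|. \tag{5}$$

In case of a tie, take the smallest minimizer. The coefficients of the polynomials $\hat S_j$ are running averages, so they can be updated recursively.

*Theorem 1:* If $k<\infty$, then for all sufficiently large $n$,

$$c\,n^{-1/(2k)}\le r_n\le c'\,n^{-1/(2k)},$$

where the constants depend on $P$, $\pi$ and $C$. The upper bound is attained by (5). The lower bound holds already for memoryless noise.

For $L=1$ we have $k=1$, and $g_1(\varphi_i)$ is proportional to $\varphi_i-\mathrm E\{\varphi_i\}$. Then $\hat S_1(t)=0$ is the estimating equation behind the algorithms of [1].

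The next theorem describes the possible values of the index.

*Theorem 2:* A finite index is odd. If $P$ has infinite support, then

$$k\le2L-1.$$

For every such $P$ and every $0<\rho\le1$, equality holds for the binomial channel

$$\pi_z(x)=\binom{L-1}{z-1}\Big(\frac{1+\rho x}2\Big)^{z-1}\Big(\frac{1-\rho x}2\Big)^{L-z}. \tag{6}$$

Thus, for an input with infinite support, the slowest minimax rate among known channels with $L$ outputs is exactly $n^{-1/(4L-2)}$. Since $\rho$ may be arbitrarily small, this rate occurs for channels of arbitrarily small capacity.

An infinite index requires an input with finitely many values. For a two-valued input, $\mathcal R$ consists either of the constants or of all functions. Every informative channel then has $k=\infty$.

*Theorem 3:* Let $k=\infty$.

a) For all sufficiently large $n$, $r_n\ge c/\log n$.

b) If $\pi_z(x)>0$ for every $z$ and every $x$ in the support of $P$, then $r_n\le c'/\log n$ for all sufficiently large $n$.

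c) If $\varphi_i=\pm1$ with equal probabilities and the channel is binary symmetric with crossover probability $\varepsilon\in(0,1/2)$, then

$$r_n=(1+o(1))\,\frac{C\gamma}{2\log n},\qquad \gamma=\log\frac{1-\varepsilon}{\varepsilon}.$$

This error is attained by an estimator that does not use $\varepsilon$.

The positivity condition in b) cannot simply be dropped, since a perfect channel rules out consistency.

*Remark:* Theorem 1 extends coordinatewise to $\theta\in[-1,1]^d$ if each input coordinate has its own channel and the $d$ input–symbol pairs are independent. For the upper bound, absorb the other coordinates into $\xi$ and into the noise, whose bound becomes $C+d-1$. For the lower bound, set the other parameters to zero.

## IV. Estimation for an Unknown Channel

Suppose now that the opponent also chooses the channel, once, before the experiment. The estimator knows only $P$, $L$ and $C$. Define $r_n^*$ as $r_n$, with the supremum also taken over all channels with $L$ outputs.

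The instruments $g_j$ are no longer available. Instead we use the matrix

$$\hat K_{lj}(t)=\frac1{n\,j!}\sum_{i=1}^n\varphi_i^l\,(y_i-t\varphi_i)^j,\qquad l,j\ge0. \tag{7}$$

At $t=\theta$ it has rank at most $L$, up to sampling error.

*Theorem 4:* Let the support of $P$ contain more than $L^2$ points. There are an integer $\kappa\ge1$ and a finite family of minors of order $L+1$, both depending only on $P$ and $L$, with the following property. The estimator that minimizes, over $|t|\le1$, the largest absolute value of these minors of $\hat K(t)$ has root mean-square error at most $c\,n^{-1/(2\kappa)}$. This bound is uniform in $\theta$, the noise and the channel.

If instead $P$ is supported on an arithmetic progression of $L^2$ terms, then $\inf_n r_n^*>0$.

The proof does not give a value of $\kappa$. For infinite support, Theorems 1 and 2 show that necessarily $\kappa\ge2L-1$.

## V. Examples

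Consider a *noisy bit* $z_i=\pm1$ with

$$\Pr\{z_i=1\mid\varphi_i=x\}=(1+\rho x)/2,\qquad 0<\rho<1.$$

This is (6) with $L=2$ and relabeled outputs. For the noise $v_i=Cz_i$ we have $\mathrm E\{v_i\mid\varphi_i\}=C\rho\varphi_i$. The root of the linear estimating equation therefore converges to $\theta+C\rho$.

Let $P$ be uniform on $[-1,1]$. Then $\mathcal R$ consists of the affine functions, $k=3$, and one can take

$$g_1=0,\qquad g_2=\tfrac{45}{2}(3x^2-1),\qquad g_3=-105(5x^3-3x).$$

Indeed, if $a_1$ has slope $e$, the last two integrals in (4) equal $6e+3$ and $-6e-2$. The second and third powers of the residual thus give a consistent estimate with the optimal rate.

If the opponent receives the exact sign of this input, then $x\notin\mathcal R$ and $k=1$. Hence a noisy bit can do more harm than an exact one. Table I collects these consequences of Theorems 1–3.

**TABLE I. Minimax errors for known channels**

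| Input | Intercepted symbol | Index | Order of $r_n$ |
|---|---|---|---|
| Any law in A) | none | $1$ | $n^{-1/2}$ |
| Uniform | exact sign | $1$ | $n^{-1/2}$ |
| Uniform | one noisy bit | $3$ | $n^{-1/6}$ |
| Uniform | sum of $L-1$ noisy bits | $2L-1$ | $n^{-1/(4L-2)}$ |
| Bernoulli | one noisy bit | $\infty$ | $1/\log n$ |

## VI. Concluding Remarks

Consistent estimation in arbitrary bounded noise does not require a completely secret input. Against a fixed channel with $L$ outputs, it is enough that the input take more than $L^2$ values. For a known channel, every finite index determines the exact rate.

The exact exponent for an unknown channel remains open. So do the cases of vector inputs with dependent coordinates and of a time-varying parameter.

## Appendix

For lower bounds we use the two-point inequality [18, Ch. 2]. Suppose that two admissible scenarios have parameters at distance $\Delta$ and data laws at total variation distance $V$. Then every estimator has, in one of them, mean-square error at least

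$$\Delta^2(1-V)/4. \tag{8}$$

For upper bounds, let $\mathcal G_i$ be the $\sigma$-algebra generated by $\xi$, $z_1,\dots,z_n$ and $\varphi_1,\dots,\varphi_i$. Put $p_z=\int\pi_z\,dP$. The noise $v_i$ is $\mathcal G_{i-1}$-measurable. Given $\mathcal G_{i-1}$, the input $\varphi_i$ has law $p_{z_i}^{-1}\pi_{z_i}(x)P(dx)$.

Let $\nu_z$ be the empirical law of those $v_i$ for which $z_i=z$. If there are none, let it be the unit mass at zero. Define the random functional

$$\bar{\mathrm E}f=\sum_z\iint f(x,u)\,\pi_z(x)\,P(dx)\,\nu_z(du).$$

The first lemma reduces arbitrary noise to memoryless noise with the laws $\nu_z$.

*Lemma 1:* If $f$ is measurable and $|f|\le F$ on $[-1,1]\times[-C,C]$, then

$$\mathrm E\Big\{\Big(\frac1n\sum_{i=1}^n f(\varphi_i,v_i)-\bar{\mathrm E}f\Big)^2\Big\}\le\frac{4LF^2}{n}.$$

*Proof:* Omit symbols with $p_z=0$, and put $f_z(u)=p_z^{-1}\int f(x,u)\pi_z(x)P(dx)$. The variables $f(\varphi_i,v_i)-f_{z_i}(v_i)$ are martingale differences with variance at most $F^2$. If $n_z$ counts the occurrences of $z$, then

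$$\frac1n\sum_if_{z_i}(v_i)-\bar{\mathrm E}f=\sum_z\Big(\frac{n_z}n-p_z\Big)\int f_z\,d\nu_z .$$

The second moment of this expression is at most $F^2L\sum_zp_z/n=F^2L/n$. Finally, $(1+\sqrt L)^2\le4L$. ∎

We also use the functions

$$\mu_j(x)=\frac1{j!}\sum_z\pi_z(x)\int u^j\,\nu_z(du).$$

They belong to $\mathcal R$, and $\mu_0=1$.

### Proof of Theorem 1

*Upper bound.* Write $h=\theta-t$ and

$$S_j(t)=\frac1{j!}\,\bar{\mathrm E}\big[g_j(x)(u+hx)^j\big]=\int g_j\sum_{l=0}^j\frac{(hx)^l}{l!}\,\mu_{j-l}\,dP .$$

Since $g_j\perp\mathcal R$, we have $S_j(\theta)=0$. For $h\ne0$, take $a_j=\mu_j/h^j$. Then $S_j(t)=h^j\int g_jb_j\,dP$, and (4) gives

$$\sum_{j=1}^kh^{k-j}S_j(t)=h^k. \tag{9}$$

Let $\delta=\max_j\sup_{|t|\le1}|\hat S_j(t)-S_j(t)|$. Applying Lemma 1 to each coefficient of these polynomials in $h$ gives $\mathrm E\{\delta^2\}\le c/n$.

By (5), $\max_j|\hat S_j(\hat\theta_n)|\le\max_j|\hat S_j(\theta)|\le\delta$. Hence $|S_j(\hat\theta_n)|\le2\delta$ for all $j$. Since $|h|\le2$, identity (9) yields

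$$|\hat\theta_n-\theta|^k\le2^{k+1}\delta .$$

Jensen's inequality now gives $\mathrm E\{(\hat\theta_n-\theta)^2\}\le c\,n^{-1/k}$.

*Lower bound.* Take a solution of (2) with $m=k$. Write $a_j=\sum_z\alpha_{jz}\pi_z$ and $b_j=\sum_z\beta_{jz}\pi_z$, with $\alpha_{0z}=\beta_{0z}=1$.

Let $q$ be the probability density proportional to $(C^2-u^2)_+^{2k}$, and put $D(u)=(C-|u|)_+$. The function $q$ is $k$ times continuously differentiable, and

$$q\ge cD^{2k},\qquad |q^{(j)}|\le c'D^{2k-j}\quad(0\le j\le k).$$

For $0<h\le1$, define

$$f_z=\sum_{j<k}\alpha_{jz}(-h)^jq^{(j)}+c_1h^{2k}\,\mathbf 1_{[-C,C]} .$$

Define $\tilde f_z$ in the same way, with $\beta_{jz}$ in place of $\alpha_{jz}$. For $1\le j<k$ and any $\eta>0$, Young's inequality gives $h^jD^{2k-j}\le\eta D^{2k}+c_\eta h^{2k}$. We can therefore choose $c_1$, independently of $h$, so that

$$f_z,\ \tilde f_z\ge c(D+h)^{2k}\qquad\text{on }[-C,C]. \tag{10}$$

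All these functions vanish outside $[-C,C]$ and have the same integral $Z=1+2Cc_1h^{2k}$.

Under $\theta=h$, use memoryless noise with densities $f_z/Z$. Under $\theta=0$, use $\tilde f_z/Z$. The conditional densities of the output, given the input $x$, are

$$p(y)=Z^{-1}\sum_z\pi_z(x)f_z(y-hx),\qquad \tilde p(y)=Z^{-1}\sum_z\pi_z(x)\tilde f_z(y).$$

Expand each $q^{(j)}(y-hx)$ about $y$, with a remainder involving $q^{(k)}$. By (3), all terms of order less than $k$ in $h$ cancel in $p-\tilde p$. The remainders and the indicator terms give

$$|p(y)-\tilde p(y)|\le c\,h^k(D(y)+h)^k .$$

By (10), $p+\tilde p\ge c(D(y)+h)^{2k}$ wherever $p+\tilde p>0$. For $|y|\le C$ this follows from $\tilde p$. For $|y|>C$ it follows from $p$, since then $D(y)=0$. Both densities are supported in $[-C-1,C+1]$. Consequently, uniformly in $x$,

$$\int(\sqrt p-\sqrt{\tilde p})^2\,dy\le\int\frac{(p-\tilde p)^2}{p+\tilde p}\,dy\le c\,h^{2k}.$$

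The squared Hellinger distance between the laws of the whole sample is thus at most $cnh^{2k}$. If $h$ is a sufficiently small multiple of $n^{-1/(2k)}$, then $V\le1/2$, and (8) applies. ∎

### Proof of Theorem 2

We need a dimension inequality, in a form that will also serve for Theorem 4.

*Lemma 2:* Let $a_0,\dots,a_{m-1}$ belong to a module $\mathcal M$ over $\mathbb C[x]$, and define $b_j$ by (3). If no nonzero polynomial annihilates $a_0$, then

$$\dim_{\mathbb C}\operatorname{span}\{a_j\}_{j<m}+\dim_{\mathbb C}\operatorname{span}\{b_j\}_{j<m}\ge m+1.$$

*Proof:* We first prove a statement about numbers. Let $\alpha_0\ne0$ and $\beta_j=\sum_{i\le j}\alpha_i/(j-i)!$. Then

$$\#\{j<m:\alpha_j\ne0\}+\#\{j<m:\beta_j\ne0\}\ge m+1. \tag{11}$$

Put $I=\{i<m:\alpha_i\ne0\}$ and $J=\{j<m:\beta_j=0\}$. If (11) fails, then $|J|\ge|I|$. Since $0\in I\setminus J$, there is a first $l$ for which $I\cap[0,l]$ and $J\cap[0,l]$ have equal size. On every shorter initial interval, $I$ has more elements. The ordered elements $i_p$ and $j_p$ of these two sets therefore satisfy $i_p\le j_p$.

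Under this condition, the binomial determinant $\det\big[\binom{j_p}{i_q}\big]$ is positive [19, Cor. 2]. The equations

$$0=j_p!\,\beta_{j_p}=\sum_q\binom{j_p}{i_q}\,i_q!\,\alpha_{i_q}$$

then force $\alpha_0=0$. This contradiction proves (11).

Now $a_0\otimes1$ is a nonzero vector in $\mathcal M\otimes_{\mathbb C[x]}\mathbb C(x)$. Hence there is a $\mathbb C[x]$-linear map $\mathcal M\to\mathbb C(x)$ that sends $a_0$ to $1$. This map preserves (3) and cannot increase dimensions. We may thus assume that the $a_j$ are rational functions and $a_0=1$.

The degree of a rational function is the degree of its numerator minus that of its denominator, and $\deg0=-\infty$. Nonzero functions of distinct degrees are linearly independent. Let $\mathcal D_m$ and $\mathcal D'_m$ be the sets of degrees of the nonzero $a_j$ and $b_j$, respectively, with $j<m$. It suffices to prove by induction on $m$ that

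$$|\mathcal D_m|+|\mathcal D'_m|\ge m+1.$$

Put $d=\max_{j<m}(\deg a_j-j)$, and let $j_0$ be the first maximizer. By (3), both $a_j$ and $b_j$ have degree at most $j+d$, with strict inequality for $j<j_0$.

Let $\alpha_j$ and $\beta_j$ be the coefficients of $x^{j+d}$ in their expansions at infinity. Then $\beta_j=\sum_{i\le j}\alpha_i/(j-i)!$. Also, $\alpha_j=0$ for $j<j_0$, and $\alpha_{j_0}\ne0$. Apply (11) to the sequences starting at $j_0$. It shows that the numbers of elements not less than $j_0+d$ in $\mathcal D_m$ and in $\mathcal D'_m$ add up to at least $m-j_0+1$.

If $j_0=0$, we are done. Otherwise, the induction hypothesis supplies at least $j_0+1$ further elements from $\mathcal D_{j_0}$ and $\mathcal D'_{j_0}$, all less than $j_0+d$. ∎

Suppose that $P$ has infinite support. Apply Lemma 2 to the module of bounded complex functions modulo $P$-null sets. No nonzero polynomial annihilates $1$. Every admitted order therefore satisfies $m+1\le2\dim\mathcal R\le2L$.

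For the channel (6), $\mathcal R$ consists of all polynomials of degree at most $L-1$. The diagonal Padé approximant of the exponential [20] gives polynomials $Q_1,Q_2$ of degree $L-1$ such that

$$Q_1(0)=1,\qquad e^uQ_1(u)=Q_2(u)+O(u^{2L-1}).$$

Substituting $u=sx$ shows that order $2L-1$ is admitted.

It remains to prove that a finite index is odd. Write (2) as $e^{sx}A(s)=B(s)+O(s^m)$, and put $A^*(s)=(A(s)+B(-s))/2$. This polynomial has coefficients in $\mathcal R$, and $A^*(0)=1$. Using (2) at $s$ and at $-s$, we obtain

$$e^{sx/2}A^*(s)-e^{-sx/2}A^*(-s)=O(s^m).$$

The left side is odd in $s$. If $m$ is even, it is therefore $O(s^{m+1})$, and order $m+1$ is admitted. ∎

### Proof of Theorem 3

By Theorem 2, the support of $P$ is finite. Write $\lambda_\tau(u)=e^{-|u|/\tau}/(2\tau)$.

*Part a).* We first turn the approximate solutions of (2) into an exact one. Let $\mathcal E$ be the ring of functions $f(s)=\int e^{su}\sigma(du)$, where $\sigma$ is a finite signed measure with compact support. If $f(0)=0$, then

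$$f(s)/s=\int e^{su}\,\sigma((u,\infty))\,du$$

also belongs to $\mathcal E$. It follows that $\mathcal O=\{f/g:f,g\in\mathcal E,\ g(0)\ne0\}$ is a discrete valuation ring, the valuation being the order of vanishing at zero.

Consider the finite linear system

$$\sum_z\pi_z(x)\big(e^{sx}\alpha_z(s)-\beta_z(s)\big)=0,\qquad x\in\operatorname{supp}P. \tag{12}$$

Its matrix has a Smith form $U\Lambda W$ over $\mathcal O$, with $U,W$ invertible and $\Lambda$ diagonal. Since $k=\infty$, for every $m$ there is a polynomial vector that solves (12) up to $O(s^m)$ and equals $\mathbf 1=(1,\dots,1)$ at zero.

Choose $m$ larger than the orders of all nonzero entries of $\Lambda$. The coordinates of $W(0)\mathbf 1$ corresponding to those entries must then vanish. Hence $W(s)^{-1}W(0)\mathbf 1$ solves (12) exactly and equals $\mathbf 1$ at zero. Multiply it by a common denominator, normalized to equal $1$ at zero. We obtain compactly supported signed measures $\sigma_z,\tilde\sigma_z$ of total mass one such that

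$$\sum_z\pi_z(x)\,\delta_x*\sigma_z=\sum_z\pi_z(x)\,\tilde\sigma_z,\qquad x\in\operatorname{supp}P, \tag{13}$$

where $\delta_x$ is the unit mass at $x$.

If $\sigma$ is one of these measures and is supported in $[-R,R]$, then

$$|\sigma*\lambda_\tau-\lambda_\tau|\le|\sigma|(\mathbb R)\,(e^{R/\tau}-1)\,\lambda_\tau .$$

For a sufficiently large fixed $\tau$, all the functions $\sigma*\lambda_\tau$ are therefore probability densities bounded by $2\lambda_\tau$.

Use the memoryless noise $v_i=h\zeta_i$. Given $z_i=z$, let $\zeta_i$ have density $\sigma_z*\lambda_\tau$ under $\theta=h$, and $\tilde\sigma_z*\lambda_\tau$ under $\theta=0$. By (13), the two data laws coincide.

To satisfy B), replace $v_i$ by zero whenever $|v_i|>C$. Take $h=C/(\tau\log(8n))$. In each scenario, the probability of any replacement is at most $2ne^{-C/(\tau h)}=1/4$. Thus $V\le1/2$, and (8) applies.

*Part b).* Choose distinct support points $x_1,x_2$, and put $\omega=\log n/(8C)$. Define

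$$\hat N_l=\frac1{nP(\{x_l\})}\sum_{i:\varphi_i=x_l}e^{\omega y_i},\qquad l=1,2.$$

By Lemma 1, $e^{-\omega\theta x_l}\hat N_l$ differs from $\sum_z\pi_z(x_l)\int e^{\omega u}\nu_z(du)$ by an error with second moment at most $cn^{-3/4}$. These two sums are at least $n^{-1/8}$. Their ratio is bounded above and below by positive constants, because the channel is positive.

By Chebyshev's inequality, both relative errors are at most $1/2$ outside an event of probability $O(n^{-1/2})$. Outside this event, the estimate

$$\frac{\log(\hat N_1/\hat N_2)}{\omega(x_1-x_2)}$$

has error at most $c/\omega$. Project it onto $[-1,1]$, and set it to zero when it is undefined. This proves b).

*Part c), lower bound.* Label the symbols $\pm1$ and put $\tau=2/\gamma$. The functions

$$f_z(u)=\frac{(1-\varepsilon)\lambda_\tau(u-z)-\varepsilon\lambda_\tau(u+z)}{1-2\varepsilon}$$

are probability densities, because $\lambda_\tau(u+z)\le e^\gamma\lambda_\tau(u-z)$. Draw $\zeta_i$ from $f_{z_i}$. Then $\zeta_i-\varphi_i$ has density $\lambda_\tau$ and is independent of $\varphi_i$.

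With the noise $v_i=-\theta\zeta_i$, the parameters $\theta=h$ and $\theta=-h$ give the same data law. Take

$$h=\frac{C\gamma}{2\log(n\log n)}.$$

The probability that some $|v_i|$ exceeds $C$ is at most $ne^{-(C/h-1)/\tau}=e^{\gamma/2}/\log n$. Replacing such values by zero gives $V=o(1)$. Then (8) yields $r_n\ge(1-o(1))h$.

*Part c), upper bound.* Put $\ell=\log n$ and $H=n/\ell^3$. For each of the two values $\omega=\pm(\log H)/C$, form

$$\hat N_x=\sum_{i:\varphi_i=x}e^{\omega y_i},\qquad x=\pm1.$$

Select the value of $\omega$ with the larger product $\hat N_1\hat N_{-1}$. Estimate $\theta$ by $\log(\hat N_1/\hat N_{-1})/(2\omega)$, projected as in b).

For either value of $\omega$, write

$$e_i=e^{\omega v_i}\le H,\qquad T=\sum_ie_i,\qquad N_x=e^{-\omega\theta x}\hat N_x .$$

Then $N_1+N_{-1}=T$ and $N_1N_{-1}=\hat N_1\hat N_{-1}$. Put $\rho_i=\Pr\{\varphi_i=1\mid\mathcal G_{i-1}\}$, which lies in $[\varepsilon,1-\varepsilon]$. By Hoeffding's lemma, for every real $\eta$,

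$$\mathrm E\exp\Big\{\eta\Big(N_1-\sum_i\rho_ie_i\Big)-\frac{\eta^2}8\sum_ie_i^2\Big\}\le1 .$$

Take $\eta=\pm1/(H\ell)$ and use $\sum_ie_i^2\le HT$. By Markov's inequality, outside an event of probability $4/n$, both values of $\omega$ satisfy

$$\Big|N_1-\sum_i\rho_ie_i\Big|\le(T+n)/\ell .$$

Outside this event, $T\ge\varepsilon n$ therefore implies

$$\varepsilon-o(1)\le N_1/T\le1-\varepsilon+o(1). \tag{14}$$

Since $e^u+e^{-u}\ge2$, at least one value of $\omega$ has $T\ge n$. For that value, (14) gives $N_1N_{-1}\ge\varepsilon^2n^2/4$ when $n$ is large. The selected value then has $T^2\ge4N_1N_{-1}\ge\varepsilon^2n^2$, so it also satisfies (14).

The estimation error is thus at most

$$\frac{|\log(N_1/N_{-1})|}{2|\omega|}\le\frac{C(\gamma+o(1))}{2\log H}.$$

Here $\log H\sim\log n$, and the exceptional event contributes $O(1/n)$ to the mean-square error. ∎

### Proof of Theorem 4

*An inconsistent polynomial system.* Introduce complex unknowns $X_{lj}$ for $l\ge0$ and $j\ge1$. Put

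$$X_{l0}=\int x^l\,dP,\qquad X'_{lj}=\sum_{p=0}^j\frac{X_{l+p,\,j-p}}{p!}.$$

Consider the following equations.

1. All minors of order $L+1$ of $X$ vanish.
2. If $P$ has finite support $\{x_1,\dots,x_M\}$, every column of $X$ satisfies the linear recurrence with characteristic polynomial $\prod_i(x-x_i)$.
3. All minors of order $L+1$ of $X'$ vanish.

We claim that there is no solution. Suppose otherwise, and let $x$ act on sequences by the shift. The columns $a_j$ of $X$ and $b_j$ of $X'$ are then related by (3). They span spaces $W$ and $W'$ of dimension at most $L$.

If $P$ has infinite support, no nonzero polynomial $Q$ annihilates $a_0$, since that would imply $\int|Q|^2dP=0$. Lemma 2 with $m=2L$ gives a contradiction.

If $P$ has finite support, each solution of the recurrence has the form $(\int x^la\,dP)_{l\ge0}$ for a unique function $a$ on the support. The columns thus become vectors in $\mathbb C^M$, with $a_0=\mathbf 1$, and the shift becomes multiplication by $x$. The formal series $A=\sum_ja_js^j$ has no zero coordinate. It satisfies the homogeneous linear equations expressing

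$$(A_i)_{i\le M}\in W,\qquad (e^{sx_i}A_i)_{i\le M}\in W'. \tag{15}$$

The coefficients of these equations lie in the field of ratios of exponential sums $\sum_pc_pe^{\lambda_ps}$, with real $\lambda_p$ and complex $c_p$. This is a subfield of the formal Laurent series, so the solution space has a basis with entries in it. No coordinate vanishes on the whole solution space. Taking a suitable linear combination and clearing denominators, we obtain a solution of (15) in which every $A_i$ is a nonzero exponential sum.

Let $d_i$ be the largest exponent in $A_i$. By (15), the functions $A_i$ span a space of dimension at most $L$ over $\mathbb C$. Sums with distinct largest exponents are linearly independent, so $d_i$ takes at most $L$ values. The same argument applies to $d_i+x_i$. Hence $x_i=(d_i+x_i)-d_i$ takes at most $L^2$ values, contrary to the hypothesis. The claim is proved.

*The estimator.* A polynomial system over $\mathbb C$ in countably many unknowns that has no solution generates the unit ideal [21]. Hence there is a finite identity

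$$1=\sum_\alpha G_\alpha(X)F_\alpha(X)+\sum_\beta G_\beta(X)\,{\det}_\beta(X'). \tag{16}$$

Here the $F_\alpha$ are the left sides of equations of types 1 and 2, the $\det_\beta$ are minors of order $L+1$, and the $G$'s are polynomials. This identity depends only on $P$ and $L$. Its minors $\det_\beta$ form the family in the theorem.

For $h=\theta-t$, put $K_{lj}(t)=\bar{\mathrm E}[x^l(u+hx)^j]/j!$. The matrix $K_{lj}(\theta)=\int x^l\mu_j\,dP$ has rank at most $L$. When the support is finite, its columns also satisfy the recurrence.

For $h\ne0$, substitute $X_{lj}=K_{lj}(\theta)/h^j$ into (16). All the $F_\alpha$ vanish, and $X'_{lj}=K_{lj}(t)/h^j$. Multiply by a power $h^\kappa$, with $\kappa\ge1$, that clears all denominators. Since $|K_{lj}(\theta)|\le C^j$ and $|h|\le2$, we get

$$|\theta-t|^\kappa\le c\,\max_\beta|{\det}_\beta K(t)|, \tag{17}$$

where $c$ does not depend on the channel.

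Let $\delta=\max_\beta\sup_{|t|\le1}|\det_\beta\hat K(t)-\det_\beta K(t)|$. Only finitely many entries occur, and they are bounded polynomials in $h$. Lemma 1 therefore gives $\mathrm E\{\delta^2\}\le c/n$, uniformly in the channel.

The minors vanish at $K(\theta)$, so the minimizer $\hat\theta$ satisfies $\max_\beta|\det_\beta K(\hat\theta)|\le2\delta$. By (17) and Jensen's inequality, $\mathrm E\{(\hat\theta-\theta)^2\}\le c\,n^{-1/\kappa}$.

*The counterexample.* Write the input as $\varphi=x_0+\Delta(La+b)$, with digits $a,b\in\{0,\dots,L-1\}$. Under $\theta=h$, let the channel reveal $b$, and take $v=-h(x_0+\Delta b)$. Under $\theta=0$, let it reveal $a$, and take $v=h\Delta La$. For a sufficiently small fixed $h>0$, both noises satisfy B). In both cases $y=h\Delta La$, so (8) gives $r_n^*\ge h/2$ for every $n$. ∎
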